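\documentclass{article}

\usepackage[colorlinks=true]{hyperref}
\usepackage{amsmath, amssymb, amsfonts, amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\def\RR{\mathbb R}
\def\bE{\mathbf E}
\def\calH{\mathcal H}
\def\calP{\mathcal P}
\def\calV{\mathcal V}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{The Worst-Case Variance of\\ Bias Corrected Regularization Kernel Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the worst-case variance of the regularization kernel network and of its
bias corrected versions, assuming only a bounded kernel and a bounded response.
The answer holds up to absolute constants for every sample size $n$, every
regularization parameter $\lambda$ and every order of correction. For a fixed order and
$\lambda\le1$ it is $\frac1{n\lambda}\log(e+\min\{n,\frac1{n\lambda}\})$.
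We also find the exact leading constant when $n^{-1}\ll\lambda\ll1$ and when
$\lambda\le n^{-2}$. In both ranges one bias correction multiplies the worst-case
variance by $(107+51\sqrt{17})/128\approx2.48$. The main tool is a generalization bound
that depends only logarithmically on the instability of the algorithm.
\end{abstract}

\section{Introduction}
\label{sec:intro}

When data arrive in blocks or are spread over many machines, it is convenient to fit
each block separately and to average the fits. Averaging divides the variance by the
number of blocks and leaves the bias unchanged. This favors base algorithms of small
bias, obtained by weak regularization or by bias correction. It also raises the question
of how much variance these two devices can cost.

Wu \cite{Wu} introduced a bias correction for the regularization kernel network
(kernel ridge regression). His main result for kernels \cite[Theorems 6 and 7]{Wu}
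assumes that $K(x,x)\le\kappa^2$ and $|y|\le M$. It identifies the limiting bias of the
plain and the corrected network. It also bounds both variances by
$O(n^{-3/2}\lambda^{-2})$, provided that $n\lambda\to\infty$ and $\sqrt n\lambda\to0$.
The bound does not separate the two estimators, although his ridge regression
simulations show a larger variance after correction.

We find the true size of the variance under the same assumptions. Let $\hat f_k$ be the
network after $k-1$ corrections, let $\calV_k(n,\lambda)$ be its worst-case variance,
and put
$$s=\frac{k\kappa^2}{n\lambda}.$$
Our main result is that, for all $n\ge1$, $k\ge1$ and $\lambda>0$,
\begin{equation}\label{eq:main}
\calV_k(n,\lambda)\asymp M^2\,s\,\min\{1,ns\}\,\log\big(e+\min\{n,s\}\big),
\end{equation}
where $\asymp$ hides absolute constants only. For fixed $k$ in the range of $\lambda$
treated in \cite{Wu}, we prove
$\calV_k(n,\lambda)\sim C_k\kappa^2M^2/(n\lambda)$ with an explicit $C_k$.
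This is smaller than the bound given there by a factor of order $\sqrt n\lambda$.
For $s\ge n$ the same formula holds, with the same $C_k$, after multiplication by $\log n$.

Section \ref{sec:finite} states a finite sample form of Wu's theorem with the exact
variance constant, and Section \ref{sec:pf1} proves it. Section \ref{sec:weak} treats
arbitrarily weak regularization, and Section \ref{sec:pf2} contains the proof of
\eqref{eq:main}. Consequences for block wise data follow in Section \ref{sec:block}.
Section \ref{sec:conclusion} lists what remains open.

\subsection{Related Work}

The corrected networks are the iterated Tikhonov method of inverse problems.
Guo, Shi and Wu \cite{GSW} obtained optimal rates for $k=2$ under source and capacity
conditions, and Lin and Cevher \cite{LC} did so for general spectral algorithms.
Li, Gan, Shi and Lin \cite{LGSL} found the exact asymptotic error of analytic spectral
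algorithms, including iterated Tikhonov. They work with a fixed kernel that has power
law eigenvalues and regular eigenfunctions. We make none of these assumptions.

The closest upper bounds use leave-one-out arguments. For $k=1$, Zhang \cite{Zhang03}
gives an expected loss of order at most $M^2(1+s)^2$. Sun and Wu \cite{SW} bound the
contribution of the noise by a multiple of $s+s^2$ for $k=1$, and by a multiple of $s$
for $k=2$ and $n\lambda\ge1$. Mourtada and Rosasco \cite{MR} treat well-specified ridge
regression by exchangeability, with factors $1+s$ and $(1+s)^2$. Thus the order
$1/(n\lambda)$ is to be expected when $s\le1$. What is new in that range is the exact
constant, for every $k$ and every regression function. Section \ref{sec:pf1} builds on
the technique of these papers. For $s\ge1$, leave-one-out arguments give $s^2$ and
matrix concentration \cite{Rud,Tropp} gives $s\log n$. To our knowledge, neither the
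upper bound $s\log s$ nor a matching lower bound was known, even for $k=1$.

Va\v{s}kevi\v{c}ius and Zhivotovskiy \cite{VZ} used the coupon collector problem to show
that some constrained least squares solutions suffer a factor $\log n$. They also proved
that ridge regression avoids this factor when $n\lambda\gtrsim\kappa^2$. A second lower
bound of theirs mixes dense and sparse inputs. Our logarithmic lower bound combines
these two ideas.

The proof of the logarithmic upper bound borrows from several places. Greedy covers of
linear classes appear in \cite{Zhang02}, union bounds over connected sets in \cite{BL},
and spread measures in \cite{FKNP}. We read a Hoeffding component as a short list of
inspected data points. This was suggested by the hybrid and recording arguments of
quantum query complexity \cite{BBBV,Zhandry}. No result from these five papers is needed.

\section{Bias and variance at a finite sample size}
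\label{sec:finite}

Let $K$ be a Mercer kernel with $K(x,x)\le\kappa^2$ and with separable reproducing kernel
Hilbert space $\calH_K$. Write $K_x=K(x,\cdot)$. The data $(x_i,y_i)$, $1\le i\le n$,
are independent copies of $(x,y)$. The regression function is $f^*(x)=\bE[y|x]$, the
space $L^2$ refers to the law of $x$, and $L_Kf=\bE[f(x)K_x]$.
With $Sf=(f(x_i))_{i\le n}$ and $Y=(y_i)_{i\le n}$, define
$$\hat f_1=\tfrac1n\left(\lambda I+\tfrac1nS^*S\right)^{-1}S^*Y,\qquad
\hat f_k=\sum_{j=0}^{k-1}\lambda^j\left(\lambda I+\tfrac1nS^*S\right)^{-j}\hat f_1 .$$
Here $\hat f_1$ is the regularization kernel network and $\hat f_2$ is the estimator
$\hat f^\sharp$ of \cite{Wu}. Larger $k$ gives the higher order corrections discussed at
the end of that paper. The bias and the variance are
$$b_k(n,\lambda)=\big\|\bE[\hat f_k]-f^*\big\|_{L^2},\qquad
v_k(n,\lambda)=\bE\big\|\hat f_k-\bE[\hat f_k]\big\|_{L^2}^2 .$$
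The population version of $\hat f_k$ and its bias are
$$f_{\lambda,k}=\big(I-\lambda^k(\lambda I+L_K)^{-k}\big)f^*,\qquad
B_k(\lambda)=\|f_{\lambda,k}-f^*\|_{L^2}.$$
We denote by $\calV_k(n,\lambda)$ the supremum of $v_k(n,\lambda)$ over all kernels with
$K(x,x)\le\kappa^2$ and all distributions with $|y|\le M$. All our lower bounds use the
linear kernel on a finite subset of $\RR^d$, so they also apply to linear ridge
regression without intercept. Finally, let
$$\psi(t)=\sum_{j=1}^k(1+t)^{-j}=\frac{1-(1+t)^{-k}}{t},\qquad
C_k=\max_{t>0}\,t\,\psi(t)^2 .$$

\begin{theorem}\label{thm:finite}
Let $n,k\ge1$ and $\lambda>0$. If $\bE[y^2]\le M^2$, then
\begin{enumerate}
\item[{\rm (i)}] $\|\bE[\hat f_k]-f_{\lambda,k}\|_{L^2}\le4Ms$ and
$\|\bE[\hat f_k]-f_{\lambda,k}\|_K\le4Ms\sqrt{k/\lambda}$;
\item[{\rm (ii)}] $|b_k(n,\lambda)-B_k(\lambda)|\le4Ms$;
\item[{\rm (iii)}] $v_k(n,\lambda)\le(1+2s)^4\,\dfrac{C_k\kappa^2M^2}{n\lambda}$ and
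$v_k(n,\lambda)\le M^2ns^2$.
\end{enumerate}
In the other direction,
\begin{equation}\label{eq:low1}
\calV_k(n,\lambda)\ge e^{-2s}\,\frac{ns}{ns+2}\,\frac{C_k\kappa^2M^2}{n\lambda}.
\end{equation}
\end{theorem}

Parts (i) and (ii) give the rate $1/n$ for the limits found in \cite{Wu}, where the proof
gives $1/\sqrt n$. Part (iii) and \eqref{eq:low1} show that
$$\calV_k(n,\lambda)\sim\frac{C_k\kappa^2M^2}{n\lambda}
\qquad\hbox{as } s\to0 \hbox{ and } ns\to\infty.$$
The maximum that defines $C_k$ is attained at $t=1$ for $k=1$ and at
$t=(\sqrt{17}-3)/2$ for $k=2$. Hence
$$C_1=\frac14,\qquad C_2=\frac{107+51\sqrt{17}}{512},\qquad \frac{C_2}{C_1}\approx2.48 .$$

\section{Proof of Theorem \ref{thm:finite}}
\label{sec:pf1}

We may replace $K,\lambda,y$ by $K/\kappa^2,\lambda/\kappa^2,y/M$. So in all proofs we take
$\kappa=M=1$, and we write $\theta=1/(n\lambda)$. Then $s=k\theta$.

The first lemma supplies weights for which the Cauchy--Schwarz inequality loses nothing
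in the worst case. Let $t_k$ be a maximizer of $t\psi(t)^2$ and let
$\pi_j=(1+t_k)^{-j}/\psi(t_k)$ for $1\le j\le k$. These weights sum to one.

\begin{lemma}\label{lem:filter}
We have $\frac k4\le C_k\le k$, $\frac1{4k}\le t_k\le\frac2k$ and $\pi_j\ge\frac1{2k}$.
Moreover,
\begin{equation}\label{eq:filter}
t\sum_{j=1}^k\frac{(1+t)^{-2j}}{\pi_j}\le C_k\qquad\hbox{for all }t\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
The choice $t=1/k$ gives $C_k\ge k/4$. Since $\psi\le k$ and $t\psi(t)\le1$, we have
$C_k\le k$ and $C_k\le k^2t_k$. The latter gives $t_k\ge1/(4k)$.
Stationarity at $t_k$ reads $\psi(t_k)=2k(1+t_k)^{-k-1}$. It implies
$\pi_j\ge\pi_k\ge1/(2k)$, and also
$$2kt_k=(1+t_k)^{k+1}-(1+t_k)\ge kt_k+\tfrac{k(k+1)}2t_k^2 .$$
Thus $t_k\le2/k$.

For \eqref{eq:filter}, put $a=1/(1+t)$, $a_0=1/(1+t_k)$ and
$$H(a)=\frac{1-a}a\sum_{j=1}^k\Big(\frac{a^2}{a_0}\Big)^j,\qquad
c=H(a_0)=1-a_0^k\in(0,1).$$
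The left side of \eqref{eq:filter} is $\psi(t_k)H(a)$, and $C_k=\psi(t_k)c$.
By Cauchy--Schwarz, $\psi(t_k)H(a)\ge t\psi(t)^2$, with equality at $t=t_k$.
The two sides are therefore tangent there, so $H'(a_0)=0$. The polynomial
$$(a_0-a^2)(H(a)-c)=-ca_0+a-(1-c)a^2-a_0^{-k}a^{2k+1}+a_0^{-k}a^{2k+2}$$
has three sign changes in its coefficients. By Descartes' rule of signs, its positive
roots are exactly the simple root $\sqrt{a_0}$ and the double root $a_0$. Hence $H-c$
does not change sign on $(0,\infty)$. Since $H(1)=0<c$, we obtain $H\le c$.
\end{proof}

We shall apply the algorithm to data sets of several sizes, always with the same $\theta$.
For a finite indexed data set $D$, let
$$T_D=\sum_{(x,y)\in D}K_x\otimes K_x,\qquad R_D=(I+\theta T_D)^{-1},\qquad
f_{D,j}=\theta\sum_{l=1}^jR_D^l\sum_{(x,y)\in D}yK_x .$$
For the original sample, $f_{D,k}=\hat f_k$. We have $f_{D,0}=0$ and
\begin{equation}\label{eq:rec}
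f_{D,j}-f_{D,j-1}=\theta\sum_{(x,y)\in D}\big(y-f_{D,j}(x)\big)K_x .
\end{equation}

\begin{lemma}\label{lem:data}
For every data set $D$ and every $j\le k$,
\begin{equation}\label{eq:apriori}
\begin{gathered}
\sum_D(y-f_{D,j}(x))^2\le\sum_Dy^2,\qquad \sum_Df_{D,j}(x)^2\le\sum_Dy^2,\\
\|f_{D,k}\|_K^2\le C_k\theta\sum_Dy^2 .
\end{gathered}
\end{equation}
For any two data sets $D$ and $D'$,
\begin{equation}\label{eq:pert}
f_{D',j}-f_{D,j}=\theta\sum_{l=1}^jR_{D'}^{\,j+1-l}\zeta_l,\qquad
\zeta_l=\Big(\sum_{D'\setminus D}-\sum_{D\setminus D'}\Big)\big(y-f_{D,l}(x)\big)K_x .
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathbf K$ be the kernel matrix of $D$ and $Y$ its response vector. The residual
vector of $f_{D,j}$ is $(I+\theta\mathbf K)^{-j}Y$, and
$\|f_{D,k}\|_K^2=\theta^2Y^\top\mathbf K\psi(\theta\mathbf K)^2Y$. This gives
\eqref{eq:apriori}. By \eqref{eq:rec}, the difference $d_j=f_{D',j}-f_{D,j}$ satisfies
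$(I+\theta T_{D'})d_j=d_{j-1}+\theta\zeta_j$. This gives \eqref{eq:pert}.
\end{proof}

For the rest of this section, $D$ consists of $n+1$ independent observations indexed by
$0,1,\dots,n$. We drop $D$ from the notation and list deleted indices as superscripts in
parentheses. Thus $\hat f_j=f_j^{(0)}$. Write $K_i=K_{x_i}$ and $e_{j,i}=y_i-f_j(x_i)$.
By exchangeability and \eqref{eq:apriori}, $\bE[e_{j,i}^2]\le1$. By \eqref{eq:pert},
\begin{equation}\label{eq:one}
f_j-f_j^{(i)}=\theta\sum_{l=1}^je_{l,i}\,(R^{(i)})^{j+1-l}K_i .
\end{equation}
Evaluating at $x_0$ with $i=0$ gives
\begin{equation}\label{eq:loo}
\bE\big[(y_0-\hat f_j(x_0))^2\big]\le(1+s)^2\qquad(j\le k).
\end{equation}

\begin{lemma}\label{lem:two}
For $i\ne1$ let $G_{j,i}=\langle K_i,(R^{(1,i)})^jK_1\rangle_K$ and
$\Gamma_i=\sum_{j=1}^kG_{j,i}^2/\pi_j$. For every realization of the data,
$$\sum_{i\ne1}\Gamma_i\le(1+3s)^2\,\frac{C_k}\theta .$$
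\end{lemma}

\begin{proof}
Let $\tilde G_{j,i}=\langle K_i,(R^{(1)})^jK_1\rangle_K$. Then
$$\sum_{i\ne1}\tilde G_{j,i}^2=\langle K_1,T^{(1)}(R^{(1)})^{2j}K_1\rangle_K .$$
By \eqref{eq:filter} and the inequality $(1+t)^{2j}\ge4jt$,
$$\sum_j\frac1{\pi_j}\sum_{i\ne1}\tilde G_{j,i}^2\le\frac{C_k}\theta,\qquad
\sum_{i\ne1}\tilde G_{j,i}^2\le\frac1{4j\theta}.$$
The resolvent identity gives
$$(R^{(1,i)})^j-(R^{(1)})^j
=\theta\sum_{l=1}^j(R^{(1,i)})^{j+1-l}(K_i\otimes K_i)(R^{(1)})^l .$$
Hence $|G_{j,i}-\tilde G_{j,i}|\le\theta\sum_{l\le j}|\tilde G_{l,i}|$.
By Minkowski's inequality, $\sum_{i\ne1}(G_{j,i}-\tilde G_{j,i})^2\le j\theta$.
Lemma \ref{lem:filter} now yields
$$\sum_j\frac1{\pi_j}\sum_{i\ne1}(G_{j,i}-\tilde G_{j,i})^2\le2k^3\theta
\le8s^2\,\frac{C_k}\theta .$$
A second use of Minkowski's inequality finishes the proof.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:finite}]
We start with (i). Let $h_j(x)=\bE[f_j^{(0)}(x_1)-f_j^{(1)}(x_1)\,|\,x_1=x]$.
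The function $f_j^{(1)}$ has the law of $\hat f_j$ and is independent of $(x_1,y_1)$.
Taking expectations in \eqref{eq:rec} therefore gives
$$\bE[\hat f_j]-\bE[\hat f_{j-1}]=\lambda^{-1}L_K\big(f^*-\bE[\hat f_j]-h_j\big).$$
The functions $f_{\lambda,j}$ satisfy the same recursion without $h_j$.
With $\bar R=\lambda(\lambda I+L_K)^{-1}$ and $h_0=0$, we obtain
\begin{equation}\label{eq:abel}
f_{\lambda,k}-\bE[\hat f_k]=\sum_{j=1}^k\bar R^{k-j}(I-\bar R)h_j
=\sum_{j=1}^k(I-\bar R^{k+1-j})(h_j-h_{j-1}).
\end{equation}
Fix $i\in\{0,1\}$ and put $d_j=(f_j-f_j^{(i)})(x_1)$. Let $\rho_0=0$ and
$\rho_r=\langle K_1,(R^{(i)})^rK_i\rangle_K$ for $r\ge1$. By \eqref{eq:one},
$$d_j-d_{j-1}=\theta\sum_{l\le j}e_{l,i}\,(\rho_{j+1-l}-\rho_{j-l}).$$
The operators $(R^{(i)})^{r-1}-(R^{(i)})^r$, $r\ge2$, are positive semidefinite and their
sum is at most $I$. Hence $\sum_{r\ge1}|\rho_r-\rho_{r-1}|\le2$. Young's convolution
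inequality gives $\sum_{j\le k}(d_j-d_{j-1})^2\le4\theta^2\sum_{l\le k}e_{l,i}^2$, and so
$$\sum_{j\le k}\big(\bE(d_j-d_{j-1})^2\big)^{1/2}\le2s .$$
Combining $i=0$ and $i=1$, we get $\sum_j\|h_j-h_{j-1}\|_{L^2}\le4s$.
For $r\le k$ the operator $I-\bar R^r$ has norm at most $1$ on $L^2$. From $L^2$ to
$\calH_K$ its norm is at most $\sqrt{C_r/\lambda}\le\sqrt{k/\lambda}$.
So \eqref{eq:abel} proves (i), and (ii) follows by the triangle inequality.

For (iii), we apply the Efron--Stein inequality \cite{ES} at each point and integrate:
$$v_k\le n\,\bE\big\|f_k^{(0)}-f_k^{(0,1)}\big\|_{L^2}^2
=n\theta^2\,\bE\Big(\sum_{j=1}^ka_{k+1-j}G_{j,0}\Big)^2,\qquad a_l=y_1-f_l^{(0)}(x_1).$$
The equality uses \eqref{eq:pert}, with $x_0$ as the test point. Since $|G_{j,0}|\le1$ and
$\bE[a_l^2]\le1$, we obtain $v_k\le ns^2$. By Cauchy--Schwarz we also have
\begin{equation}\label{eq:cs}
v_k\le n\theta^2\sum_{j=1}^k\pi_j\,\bE\big[\Gamma_0\,a_{k+1-j}^2\big].
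\end{equation}
The residual $e_{l,1}$ is invariant under permutations of the indices other than $1$.
By Lemma \ref{lem:two},
$$\bE[\Gamma_0e_{l,1}^2]=\frac1n\bE\Big[e_{l,1}^2\sum_{i\ne1}\Gamma_i\Big]
\le(1+3s)^2\frac{C_k}{n\theta}.$$
Since $\Gamma_0$ is symmetric in the indices $0$ and $1$, the same bound holds for
$\bE[\Gamma_0e_{l,0}^2]$. By \eqref{eq:one},
$|a_l|\le|e_{l,1}|+\theta\sum_{r\le l}|e_{r,0}|$. Therefore
$$\bE[\Gamma_0a_l^2]\le(1+s)^2(1+3s)^2\frac{C_k}{n\theta}\le(1+2s)^4\frac{C_k}{n\theta}.$$
Inserting this in \eqref{eq:cs} proves (iii).

For \eqref{eq:low1}, let $x$ be uniform on the standard basis of $\RR^d$, where
$d=\lceil n\theta/t_k\rceil$, and let $y$ be an independent random sign. Suppose that a
basis vector occurs $N$ times. The value of $\hat f_k$ at this vector is then
$\theta\psi(\theta N)$ times a sum of $N$ independent signs. With $N'$ binomial with
parameters $n-1$ and $1/d$,
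$$v_k=\theta^2\,\bE\big[N\psi(\theta N)^2\big]
=\frac{n\theta^2}d\,\bE\big[\psi(\theta+\theta N')^2\big]
\ge\frac{n\theta^2}d\,\psi(\theta+t_k)^2,$$
because $\psi^2$ is convex and decreasing. To conclude, note that
$$\psi(\theta+t_k)\ge(1+\theta)^{-k}\psi(t_k)\ge e^{-s}\psi(t_k),\qquad
\frac{n\theta}d\ge\frac{t_k\,n\theta}{n\theta+t_k}\ge\frac{t_k\,ns}{ns+2}.$$
\end{proof}

\section{The variance under weak regularization}
\label{sec:weak}

With many blocks, $\lambda$ is tuned to the total sample size, so $s$ can be large on
each block. Theorem \ref{thm:finite} is far from sharp there. The next theorem covers all
values of the parameters.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following hold.
\begin{enumerate}
\item[{\rm (i)}] For all $n,k\ge1$ and $\lambda>0$, if $\bE[y^2]\le M^2$, then
$$v_k(n,\lambda)\le CM^2s\min\{1,ns\}\log\big(e+\min\{n,s\}\big).$$
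\item[{\rm (ii)}] For all $n,k\ge1$ and $\lambda>0$,
$$\calV_k(n,\lambda)\ge C^{-1}M^2s\min\{1,ns\}\log\big(e+\min\{n,s\}\big).$$
\item[{\rm (iii)}] As $n\to\infty$, uniformly over $k$ and $\lambda$ with $s\ge n$,
$$\calV_k(n,\lambda)=(1+o(1))\,\frac{C_k\kappa^2M^2\log n}{n\lambda}.$$
\end{enumerate}
\end{theorem}

For example, fix $k$, $\kappa$ and $M$. If $\lambda=n^{-a}$, the worst-case variance is of
order $n^{a-1}$ for $0\le a\le1$ and of order $n^{a-1}\log n$ for $a>1$.
If $\lambda=1/(n\log n)$, leave-one-out arguments and matrix concentration both give
$\log^2n$, whereas the true order is $\log n\,\log\log n$.

The logarithm has a simple source. The sample misses a direction of probability $\ell/n$
with probability about $e^{-\ell}$. The estimator can put almost all of its norm on the
missed directions as long as $e^\ell\ll\min\{n,s\}$. The difficult part of the theorem is
that no design allows a larger order.

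\section{Proof of Theorem \ref{thm:main}}
\label{sec:pf2}

We need three lemmas. The first two give the upper bound and do not involve regression.
Let $(K_j)_{j\in\calP}$ be a finite family of vectors of norm at most one in a Hilbert
space $\calH$. For $J\subset\calP$, let $\beta(J)$ be the least $\beta\ge0$ such that
\begin{equation}\label{eq:beta}
\sum_{j\in J}\langle f,K_j\rangle^2\le\frac18\sum_{j\in\calP}\langle f,K_j\rangle^2
+\beta\|f\|^2\qquad\hbox{for all }f\in\calH .
\end{equation}
Clearly $\beta(J)\le|J|$. The first lemma shows that $\beta(J)$ is usually logarithmic in
$|J|$ when the distribution of $J$ is spread out. The size of $\calP$ does not enter.

\begin{lemma}\label{lem:cover}
Let $q=2^{-16}$ and let $w_j\ge0$ for $j\in\calP$. Let $\nu$ be a finite measure on the
subsets of $\calP$ such that
\begin{equation}\label{eq:spread}
\nu\{J:J\supset J'\}\le q^{|J'|}\sum_{j\in J'}w_j
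\qquad\hbox{for all nonempty }J'\subset\calP .
\end{equation}
Then, with an absolute constant $c_0$, for every $Q\ge2$,
$$\nu\big\{J:\ |J|\le Q,\ \beta(J)>c_0\log Q\big\}\le Q^{-2}\sum_{j\in\calP}w_j .$$
\end{lemma}

\begin{proof}
We construct a family of test sets, show that each exceptional $J$ has a large
intersection with one of them, and apply a union bound.

\emph{Step 1: the test sets.}
Put $\ell=8c_0\log Q$, where $c_0\ge1$ is chosen at the end. Let
$$A=\ell I+\sum_{j\in\calP}K_j\otimes K_j,\qquad \xi_j=A^{-1/2}K_j .$$
Then $\|\xi_j\|^2\le1/\ell\le1$ and $\sum_j\xi_j\otimes\xi_j\preceq I$.
Let $p$ be the least integer with $4^p\ge400Q$. Put $\delta=4^{-p}$ and
$\epsilon_r=2^{-r}$ for $1\le r\le p$. Define $P_{ij}=\langle\xi_i,\xi_j\rangle$ if this
number has absolute value at least $\delta$, and $P_{ij}=0$ otherwise. The matrix $P$ is
symmetric. Each row has at most $\delta^{-2}$ nonzero entries, since
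$\sum_j\langle\xi_i,\xi_j\rangle^2\le1$.

A \emph{record} is a tuple $(i,b,\varsigma,t)$ with $i\in\calP$, $b\in\{1,\dots,p\}$,
$\varsigma=\pm1$ and $t\in\{1,\dots,1/\delta\}$. For a set $B$ of records and a level
$r\le p$, define
$$\phi_B(j)=\sum_{(i,b,\varsigma,t)\in B}\varsigma\,\epsilon_b\,\ell\,P_{ij},\qquad
U(B,r)=\{j\in\calP:|\phi_B(j)|>3\epsilon_r\}.$$
Call two records with indices $i$ and $i'$ adjacent if $P_{ij}P_{i'j}\ne0$ for some $j$.
All degrees in this graph are at most $\Delta=2p\delta^{-5}$. Since
$1/\delta\le1600Q$, the number $\Delta$ is bounded by an absolute power of $Q$.

\emph{Step 2: an exceptional set has a large intersection with a test set.}
Let $|J|\le Q$ and $\beta(J)>\ell/8$. We claim that there are a nonempty connected set
$B$ of records and a level $r$ with
\begin{equation}\label{eq:hit}
|J\cap U(B,r)|>\gamma\big(|U(B,r)|+\ell|B|\big),\qquad\gamma=2^{-13}.
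\end{equation}
By \eqref{eq:beta} there is a unit vector $u$ such that the numbers
$u_j=\langle u,\xi_j\rangle$ satisfy $\sum_{j\in J}u_j^2>1/8$. Also
$\sum_{j\in\calP}u_j^2\le1$.

Start with the remainder $z=u$ and run through the levels $r=1,\dots,p$. At level $r$,
as long as some $i\in\calP$ has $|\langle z,\xi_i\rangle|>\epsilon_r$, replace $z$ by
$z-\varsigma\epsilon_r\ell\,\xi_i$, where $\varsigma$ is the sign of
$\langle z,\xi_i\rangle$. Write down the record $(i,r,\varsigma,t)$, where $t$ counts all
steps made so far. Such a step decreases $\|z\|^2$ by at least
$2\epsilon_r^2\ell-\epsilon_r^2\ell^2\|\xi_i\|^2\ge\epsilon_r^2\ell$. Hence
\begin{equation}\label{eq:energy}
\ell\sum_{\rm steps}\epsilon_b^2\le1,
\end{equation}
where $b$ is the level of the step. In particular there are at most $1/\delta$ steps.

Let $B_r$ be the set of records written at levels $1,\dots,r$, and let $U_r=U(B_r,r)$.
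After level $r$ we have $|\langle z,\xi_j\rangle|\le\epsilon_r$ for all $j$. The error
from replacing $\langle\xi_i,\xi_j\rangle$ by $P_{ij}$ is at most
$\delta\ell\sum_{B_r}\epsilon_b\le\delta/\epsilon_r\le\epsilon_r$, by \eqref{eq:energy}.
So $|\phi_{B_r}(j)-u_j|\le2\epsilon_r$, and
$$\{j:|u_j|>5\epsilon_r\}\subset U_r\subset\{j:|u_j|>\epsilon_r\}.$$
The second inclusion and \eqref{eq:energy} give, after summing geometric series,
$$\sum_r\epsilon_r^2\big(|U_r|+\ell|B_r|\big)\le\frac43+\frac43=\frac83 .$$
If $|u_j|>5\epsilon_p$, then $5\epsilon_r<|u_j|\le10\epsilon_r$ for some level $r$.
So the first inclusion gives
$$\sum_r\epsilon_r^2\,|J\cap U_r|\ge\frac1{100}\Big(\frac18-25Q\delta\Big)
\ge\frac1{1600}>\frac83\gamma .$$
Thus \eqref{eq:hit} holds for some pair $(B_r,r)$. As $B$ ranges over the connected
components of $B_r$, the functions $\phi_B$ have disjoint supports. So the sets $U(B,r)$
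partition $U_r$, and \eqref{eq:hit} holds for one component. This proves the claim.

\emph{Step 3: the union bound.}
Fix a nonempty $B$ and a level $r$. Write $U=U(B,r)$ and
$h=\lceil\gamma(|U|+\ell|B|)\rceil$. By \eqref{eq:spread}, the sets $J$ that satisfy
\eqref{eq:hit} have measure at most
$$\binom{|U|}hq^h\sum_{j\in U}w_j\le\Big(\frac{eq}\gamma\Big)^h\sum_{j\in U}w_j
\le e^{-\gamma\ell|B|}\sum_{j\in U}w_j ,$$
because $eq/\gamma=e/8<1/e$.

Now fix $j$ and count the pairs $(B,r)$ with $B$ connected, $|B|=N$ and $j\in U(B,r)$.
Such a $B$ contains a record whose index $i$ has $P_{ij}\ne0$, and there are at most
$\Delta$ such records. A walk of length $2(N-1)$ around a spanning tree, started at this
record, visits all of $B$. There are $p\le\Delta$ levels. So there are at most
$\Delta^{2N}$ pairs. The measure in the lemma is therefore at most
$$\sum_{N\ge1}\big(\Delta^2e^{-\gamma\ell}\big)^N\sum_{j\in\calP}w_j .$$
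A large enough absolute constant $c_0$ makes $\Delta^2e^{-\gamma\ell}\le1/(2Q^2)$.
\end{proof}

The second lemma is the generalization bound. The vectors are arranged in $g$ rows of
length $m$, and $\sigma_i$ marks the entry of row $i$ that is withheld from the algorithm.

\begin{lemma}\label{lem:stab}
Let $m=2^{19}$ and $\calP=\{1,\dots,g\}\times\{1,\dots,m\}$. Let $\sigma$ be uniform on
$\Omega=\{1,\dots,m\}^g$. Suppose that $F:\Omega\to\calH$ and
$\omega_i:\Omega\to[0,\infty)$ satisfy
\begin{equation}\label{eq:stab}
\|F(\sigma')-F(\sigma)\|^2\le|G|\sum_{i\in G}\omega_i(\sigma)
\end{equation}
whenever $\sigma$ and $\sigma'$ agree outside the set of rows $G$. Put
$W=\sum_i\bE[\omega_i]$ and
$$X=\bE\sum_i\langle F,K_{(i,\sigma_i)}\rangle^2,\qquad
X'=\bE\sum_i\sum_{a\ne\sigma_i}\langle F,K_{(i,a)}\rangle^2 .$$
Then, with an absolute constant $c_1$, for every $Q\ge2$,
$$X\le X'+c_1\Big(\bE\|F\|^2\,\log Q+\frac WQ\Big).$$
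\end{lemma}

\begin{proof}
Let $\bE_i$ denote the average over $\sigma_i$ and let
$\partial_G=\prod_{i\in G}(I-\bE_i)$. The Hoeffding decomposition is $F=\sum_HF_H$, where
$H$ ranges over the sets of rows and $F_H=\partial_H\prod_{i\notin H}\bE_iF$.
We have $\partial_GF=\sum_{H\supset G}F_H$. The terms of this sum remain orthogonal
conditionally on $\sigma_G$, because two distinct supersets of $G$ differ outside $G$.
The same is true after taking inner products with a fixed vector.

Let $J_H=\{(i,\sigma_i):i\in H\}$. Define a measure on the subsets of $\calP$ by
$$\nu(\mathcal A)=\sum_H\bE\big[\|F_H\|^2\,\mathbf 1\{J_H\in\mathcal A\}\big].$$
Its total mass is $\bE\|F\|^2$. We check \eqref{eq:spread} with
$w_{(i,a)}=\bE[\omega_i]$. If $J'$ has two entries in one row, the left side is zero.
Otherwise $J'=\{(i,a_i):i\in G\}$ with $G$ nonempty, and conditional orthogonality gives
$$\nu\{J\supset J'\}=m^{-|G|}\,\bE\|\partial_GF(a_G,\sigma_{G^c})\|^2 .$$
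The vector $\partial_GF(a_G,\sigma_{G^c})$ is a linear combination of values of $F$ at
points that agree with $\sigma$ outside $G$. Its coefficients sum to zero, and their
absolute values sum to at most $2^{|G|}$. We subtract $F(\sigma)$ from each value and use
\eqref{eq:stab} to get
$$\nu\{J\supset J'\}\le\Big(\frac4m\Big)^{|G|}|G|\sum_{i\in G}\bE[\omega_i]
\le q^{|J'|}\sum_{j\in J'}w_j ,$$
since $8/m=q$. Note that $\sum_jw_j=mW$. Summing over singletons $J'$ gives
$\int|J|\,d\nu\le8W$.

Next we bound $\int\beta\,d\nu$. Let $Q_r=2^rQ$. Assign to each $J$ the least $r\ge0$ with
$|J|\le Q_r$. Then $\log Q_r\le\log Q+2|J|/Q$. If $\beta(J)>c_0\log Q_r$, we use
$\beta(J)\le Q_r$ and Lemma \ref{lem:cover} with $Q_r$ in place of $Q$. Altogether,
\begin{equation}\label{eq:intbeta}
\int\beta\,d\nu\le c_0\Big(\bE\|F\|^2\log Q+\frac{16W}Q\Big)+\sum_{r\ge0}\frac{mW}{Q_r}.
\end{equation}

Finally, write $F=\bE_iF+\partial_{\{i\}}F$ in the $i$th term of $X$. Since $\bE_iF$ does
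not depend on $\sigma_i$, Jensen's inequality gives
$$\sum_i\bE\langle\bE_iF,K_{(i,\sigma_i)}\rangle^2\le\frac{X+X'}m .$$
By conditional orthogonality and \eqref{eq:beta},
$$\sum_i\bE\langle\partial_{\{i\}}F,K_{(i,\sigma_i)}\rangle^2
=\sum_H\bE\sum_{j\in J_H}\langle F_H,K_j\rangle^2\le\frac{X+X'}8+\int\beta\,d\nu .$$
Hence $X\le(\frac2m+\frac14)(X+X')+2\int\beta\,d\nu$. It follows that
$X\le X'+4\int\beta\,d\nu$, and \eqref{eq:intbeta} completes the proof.
\end{proof}

The third lemma shows that the logarithm does occur.

\begin{lemma}\label{lem:coupon}
Along any sequence of triples $(n,\lambda,k)$ with $h=\min\{n,s\}\to\infty$,
$$\calV_k(n,\lambda)\ge(1-o(1))\,C_k\theta\log h .$$
\end{lemma}

\begin{proof}
Let $\ell=\log h-3\log\log h$ and $d=\lceil h/\log^2h\rceil$. Let $u\in\RR^d$ be the
positive multiple of $(1,\dots,1)$ with $\|u\|^2=t_ke^\ell/(n\theta)$. Then
$$n\|u\|^2\le2e^\ell/s\to0,\qquad d\ell/n\to0,\qquad de^{-\ell}\to\infty .$$
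Let $x$ equal each standard basis vector with probability $\ell/n$, with response $y=0$.
With the remaining probability let $(x,y)=(u,1)$. We use the linear kernel and identify
functions with vectors.

Let $N_0$ be the number of occurrences of $u$. Let $\Lambda$ be the diagonal matrix of
the counts of the basis vectors, and let $\Pi$ project onto the $Z$ coordinates with
count zero. With $\xi=\sqrt{N_0}\,u$ we have
$$T=\Lambda+\xi\xi^\top,\qquad\hat f_k=\theta\sqrt{N_0}\,\psi(\theta T)\xi,\qquad
\|\xi\|^2\le n\|u\|^2\to0 .$$
Since $\ell^2/n\to0$, we have $\bE[Z]=d(1-\ell/n)^n\sim de^{-\ell}$. The events that two
given coordinates are missed are negatively correlated, so the variance of $Z$ is at most
$\bE[Z]$. Put $\tau=\|\Pi\xi\|^2=N_0\|u\|^2Z/d$. There is therefore an event of
probability $1-o(1)$ on which
$$N_0=(1-o(1))n,\qquad\theta\tau=(1+o(1))t_k .$$
We argue on this event.

The subspace spanned by $\Pi\xi$ and the range of $I-\Pi$ is invariant under $T$.
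Let $\tau'$ be the least eigenvalue of $T$ on this subspace, with unit eigenvector $z$.
The Rayleigh quotient of $\Pi\xi$ equals $\tau$, so $\tau'\le\tau=o(1)$.
Put $c=\langle\xi,z\rangle$. Then $(\Lambda-\tau'I)z=-c\,\xi$. Since $\Lambda\succeq I$ on
the range of $I-\Pi$, we get
$$\|(I-\Pi)z\|\le2|c|\,\|\xi\|=o(1).$$
The vector $\Pi z$ is thus a multiple of $\Pi\xi$ of length $1-o(1)$. Consequently
$$c=\langle\Pi\xi,z\rangle+\langle\xi,(I-\Pi)z\rangle
=\pm(1-o(1))\sqrt\tau+o(|c|),$$
that is, $c^2=(1+o(1))\tau$. As $\psi$ decreases and $t\psi(t)$ increases, we have
$t\psi(t)^2\ge C_k\min\{t/t_k,t_k/t\}$. Therefore
$$\|\hat f_k\|^2\ge\theta^2N_0\,c^2\,\psi(\theta\tau)^2\ge(1-o(1))\,n\theta C_k .$$

By symmetry, $\bE[\hat f_k]$ is a multiple of $u$. By \eqref{eq:apriori},
$N_0\langle\hat f_k,u\rangle^2\le N_0$. So the projection of $\hat f_k$ on the line through
$u$ has squared norm at most
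$$\|u\|^{-2}=n\theta e^{-\ell}/t_k\le16e^{-\ell}n\theta C_k ,$$
where we used Lemma \ref{lem:filter}. Hence
$\|\hat f_k-\bE[\hat f_k]\|^2\ge(1-o(1))n\theta C_k$ on our event.
The lemma follows, since $\|f\|_{L^2}^2\ge(\ell/n)\|f\|^2$ for all $f\in\RR^d$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:main}]
We first prove (i). For $s\le1$ it follows from Theorem \ref{thm:finite} (iii) and
$C_k\theta\le s$. Let $s\ge1$. We shall bound $\bE\|\hat f_k\|_{L^2}^2$, which is at least
$v_k$. By \eqref{eq:apriori}, $\bE\|\hat f_k\|_K^2\le ns$. This settles the case
$n<m=2^{19}$.

Let $n\ge m$ and $g=\lfloor n/(m-1)\rfloor$, so that $n/(2m)\le g\le n$. Draw $n+g$
independent observations. Arrange $gm$ of them in an array
$(x_{i,a},y_{i,a})$ indexed by $\calP$. For $\sigma\in\Omega$, let $D(\sigma)$ consist of
all the observations except those at the positions $(i,\sigma_i)$. Let
$F(\sigma)=f_{D(\sigma),k}$ and $K_{(i,a)}=K_{x_{i,a}}$. For each fixed $\sigma$, the set
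$D(\sigma)$ is a sample of size $n$ that is independent of the $g$ withheld observations.

We apply Lemma \ref{lem:stab} conditionally on the observations and then average over
them. The mean of $X$ is $g\,\bE\|\hat f_k\|_{L^2}^2$. By \eqref{eq:apriori}, the mean of
$X'$ is at most $n$. Thus, for any choice of the $\omega_i$ that satisfies \eqref{eq:stab},
\begin{equation}\label{eq:apply}
g\,\bE\|\hat f_k\|_{L^2}^2\le n+c_1\big(ns\log Q+\bE[W]/Q\big).
\end{equation}

Suppose that $s\le n$. If $\sigma$ and $\sigma'$ agree outside $G$, the symmetric
difference of $D(\sigma)$ and $D(\sigma')$ has at most $2|G|$ elements, all in the rows
of $G$. By \eqref{eq:pert} and Cauchy--Schwarz, \eqref{eq:stab} holds with
$$\omega_i(\sigma)=2k\theta^2\sum_{l=1}^k\sum_{a=1}^m
\big(y_{i,a}-f_{D(\sigma),l}(x_{i,a})\big)^2 .$$
We bound the residuals at retained points by \eqref{eq:apriori} and those at withheld
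points by \eqref{eq:loo}. This gives $\bE[W]\le2s^2(n+g(1+s)^2)\le10ns^4$. Take $Q=2s^3$.

Suppose that $s>n$. Then we use $\omega_i=4\max_\sigma\|F(\sigma)\|_K^2$. By
\eqref{eq:apriori}, $\bE[W]\le4gs(n+g)\le8n^2s$. Take $Q=2n$.

In both cases $\bE[W]/Q\le5ns$ and $\log Q\le3\log(2\min\{n,s\})$.
So \eqref{eq:apply} proves (i).

We turn to (ii). For $s\le4$ it follows from \eqref{eq:low1} and $C_k\theta\ge s/4$.
By Lemma \ref{lem:coupon} it holds when $\min\{n,s\}$ exceeds an absolute constant.
It remains to show that $\calV_k(n,\lambda)\ge s/144$ whenever $s\ge4$.
On the real line, let $(x,y)=(1,0)$ with probability $1/(2n)$, and let
$(x,y)=((ns)^{-1/2},1)$ otherwise. Write $\hat f_k(x)=\hat wx$. If the sample does not
contain $(1,0)$, then
$$\hat w=\sqrt{ns}\,\big(1-(1+1/k)^{-k}\big)\ge\sqrt{ns}/2 .$$
If it does, then $T\ge1$ and $\hat w\le\sqrt{n/s}\le\sqrt{ns}/4$. Each of these two
complementary events has probability at least $1/3$. So the variance of $\hat w$ is at
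least $\frac29\cdot\frac{ns}{16}$. Multiplying by $\bE[x^2]\ge1/(2n)$ gives the claim.

The lower bound in (iii) is Lemma \ref{lem:coupon}. For the upper bound we use the
following inequality for independent bounded random symmetric matrices
\cite[Lemma 3.4]{Tropp}:
$$\bE\tr\exp\Big(\sum_iX_i\Big)\le\tr\exp\Big(\sum_i\log\bE e^{X_i}\Big).$$
We remove the dimension by the device of \cite{HKZ}. Let $b>0$, $T=S^*S$ and
$$A=n(1-e^{-b})L_K-bT,\qquad U=\sup_{\|f\|_K\le1}\langle f,Af\rangle_K\ge0 .$$
Suppose first that $\calH_K$ has finite dimension $d$. We have
$$\log\bE e^{-bK_x\otimes K_x}\preceq\bE e^{-bK_x\otimes K_x}-I\preceq-(1-e^{-b})L_K .$$
Treating the deterministic part of $A$ as one more summand, we get $\bE\tr e^A\le d$.
With $\varphi(t)=e^t-1-t\ge0$, it follows that
$$\bE\varphi(U)\le\bE\tr\varphi(A)\le-\bE\tr A\le nb .$$
In infinite dimension we apply this to the projections of $K_x$ on increasing finite
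dimensional subspaces with dense union. Monotone convergence again gives
$\bE\varphi(U)\le nb$.

Take $b=\sqrt{\log n}$. By Jensen's inequality, $\bE[U]\le(1+o(1))\log n$.
Since $|y|\le1$, the definition of $U$ and \eqref{eq:apriori} give
$$(1-e^{-b})\,\bE\|\hat f_k\|_{L^2}^2\le b+C_k\theta\,\bE[U].$$
As $C_k\theta\ge s/4\ge1/4$, this proves (iii).
\end{proof}

\section{Learning with block wise data}
\label{sec:block}

Let $\bar f_t$ be the average of the estimators $\hat f_k$ computed from $t$ independent
blocks of size $n$, and let $N=nt$. Its mean squared error is $b_k^2+v_k/t$.
Theorem \ref{thm:finite} gives, for every distribution with $\bE[y^2]\le M^2$,
$$\bE\|\bar f_t-f^*\|_{L^2}^2\le\big(B_k(\lambda)+4Ms\big)^2
+(1+2s)^4\,\frac{C_k\kappa^2M^2}{N\lambda}.$$
This turns the asymptotic argument for bias correction in \cite{Wu} into an explicit
bound at a finite block size.

Theorem \ref{thm:main} identifies the effect of splitting the data on the variance. Let
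$k\kappa^2/N\le\lambda\le k\kappa^2$. The estimator computed from all $N$ observations has
worst-case variance of order $k\kappa^2M^2/(N\lambda)$. For the average $\bar f_t$ it is
$$\frac{\calV_k(n,\lambda)}t\asymp\frac{k\kappa^2M^2}{N\lambda}\,
\log\Big(e+\min\Big\{n,\frac{k\kappa^2}{n\lambda}\Big\}\Big).$$
So, however small the blocks are, splitting increases the worst-case variance by this
logarithmic factor and no more. The corresponding factor in the noise term of
\cite[Theorem 1]{SW}, for $k=1$, is $1+1/(n\lambda)$. This comparison concerns the variance
only. The bias of small blocks is not reduced by averaging.

\section{Conclusions and discussions}
\label{sec:conclusion}

We have determined the worst-case variance of bias corrected regularization kernel
networks of every order, for all sample sizes and regularization parameters. Up to
absolute constants, it depends on $k$ and $\lambda$ only through $k/\lambda$. Making $k-1$
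corrections thus costs as much variance as dividing $\lambda$ by $k$. This is consistent
with the experiments in \cite{Wu}, where further corrections at a fixed $\lambda$ did
not help.

Some questions remain. We have not found the leading constant when $s$ is of order one,
or when $1\ll s\le n^{1-\varepsilon}$. In the second range the lower bound of
Lemma \ref{lem:coupon} is a natural candidate, but the constant in our upper bound is very
large. Our results concern the prediction norm, and we have not treated the Euclidean
error in the linear model with intercept. Finally, Lemma \ref{lem:stab} needs only the
stability condition \eqref{eq:stab}, so it may apply to other regularized algorithms.

\end{document}
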